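# On the Dimension Dependence of Convexity Thresholds for Gaussian and Student Copulæ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probabilistic constraint asks that $m$ random inequalities hold together with probability at least $p$. For separable inequalities coupled by an Archimedean copula, convexity of the individual risks makes the feasible set convex, however large $m$ is. We ask how many inequalities a Gaussian or a Student copula can couple before convexity is lost. We assume that the $\theta$-th power of each individual risk is convex for some $\theta\in(0,1)$, which is the typical situation for marginals with power tails. For Gaussian copulæ, the transition takes place at $1-p=m^{-\theta^2/(4(1-\theta))}$, up to logarithmic factors. For smaller risks the feasible set is convex for every correlation matrix, and for larger risks it can fail to be convex with two decision variables. For Student copulæ, we obtain an explicit threshold that depends neither on $m$ nor on the correlations. Both convexity results come from a criterion that deduces concavity of the probability function from bounds on its first derivatives.

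## 1 Introduction

### 1.1 Separable constraints and their thresholds

Let $X$ be a convex subset of a Banach space, $h:X\to\mathbb R^m$ a map, and $\xi\in\mathbb R^m$ a random vector with copula $\mathcal C$. The *individual risks* of a decision $x$ are $r_i(x):=\mathbb P[\xi_i>h_i(x)]$. The probability function and the feasible set at safety level $p\in(0,1)$ are
$$
\varphi(x):=\mathbb P[\xi\le h(x)]=\mathcal C\big(1-r_1(x),\dots,1-r_m(x)\big),\qquad M(p):=\{x\in X:\varphi(x)\ge p\}.
$$
One speaks of *eventual convexity* when $M(p)$ is convex for all $p$ beyond a threshold.

Henrion and Strugarek proved eventual convexity for independent components [5], and then for logexp-concave copulæ [6]. Larger classes, including all Archimedean copulæ, were treated in [16, 17]. The recent work [19] adds independent generalized hyperbolic marginals.

Laguel, van Ackooij, Malick and Matiussi Ramalho [10] gave a general framework for such results. They call a copula concave-$G^{-1}$ if it is quasi-concave in the coordinates $G(u_i)$. They observe in [10, Section 4.2] that their threshold for Archimedean copulæ need not depend on $m$. Their thresholds for elliptical vectors, which build on [18], do depend on it. A typical one is $\Phi(\sqrt{m+3})$, where $\Phi$ is the standard normal distribution function, and it allows only an exponentially small risk $1-p$.

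For Gaussian copulæ, the transformation available in [10] is $G=\Phi^{-1}$. It requires each $\Phi^{-1}(1-r_i)$ to be concave, which fails already for the linear inequality $x\xi_i\le1$ with a Pareto variable $\xi_i$. Whether a power of $u$ could be used instead is left undecided in [10, Section 3.2].

This suggests the following question. *If each inequality is well behaved on its own, can their number alone destroy convexity, and how many does it take?* We make "well behaved" precise by fixing $\theta\in(0,1)$ and assuming:

> **(H$_\theta$)** The functions $r_1^\theta,\dots,r_m^\theta$ are convex on a convex subset of $X$ that contains $M(p)$.

This is what the assumptions of [10, Section 3.2] on $h$ and on the marginals provide when the copula is transformed by $u\mapsto-(1-u)^\theta$. It implies that the $r_i$ are convex. Archimedean copulæ are quasi-concave [17], so for them (H$_\theta$) gives convexity of $M(p)$ with no condition on $m$.

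### 1.2 Approach, results, and organization

Our main tool is the *elasticity* of the joint risk,
$$
e(u):=\frac{\sum_{i=1}^m(1-u_i)\,\partial_i\mathcal C(u)}{1-\mathcal C(u)},\qquad u\in(0,1)^m. \tag{1}
$$
Lowering all individual risks by one percent lowers the joint risk by about $e(u)$ percent. If the joint risk is convex in the variables $r_i^\theta$, then $e\ge\theta$. We prove that, for Gaussian copulæ, this first-order condition is nearly sufficient. The problem then becomes one of estimating $e$.

Throughout the paper we set
$$
c:=\frac{\theta^2}{4(1-\theta)},
$$
and $A,B$ denote positive constants that depend only on $\theta$. Our contributions are the following.

- For every Gaussian copula in dimension $m\ge2$, (H$_\theta$) implies that $M(p)$ is convex as soon as
$$1-p\le A\,m^{-c}(\log m)^{-3/2}.$$
The threshold is given by an explicit formula (Theorem 8).

- The exponent $c$ is exact. Whenever
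$$B\,m^{-c}(\log m)^{(c-1)/2}\le 1-p\le\tfrac14,$$
there is an example with a Gaussian copula that satisfies (H$_\theta$) and has a non-convex $M(p)$ (Theorem 12). Hence the least number of inequalities that can destroy convexity at level $p$ is $(1-p)^{-4(1-\theta)/\theta^2+o(1)}$ as $p\to1$.

- The number $m$ can be replaced by a bound $\mu$ on the median of the largest underlying Gaussian component. The critical risk is then $\exp\big(-\frac{\theta^2\mu^2}{2(1-\theta)^2}+O(\mu)\big)$ as $\mu\to\infty$, again with matching bounds (Theorems 8 and 12).

- For Student copulæ with $\nu$ degrees of freedom, there is an explicit threshold that depends only on $\theta$ and $\nu$ (Theorem 10).

- No power of $u$ makes all Gaussian copulæ quasi-concave, even at levels close to $1$ (Example 2). This settles the point left undecided in [10], and shows that $\theta<1$ is needed.

Section 2 establishes the first-order criterion. Section 3 applies it to Gaussian and Student copulæ. Section 4 contains the examples that prove sharpness.

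### 1.3 Discussion of scope and of related tools

The Gaussian thresholds are worst-case over correlation matrices. For a specific matrix, Theorem 6 turns any better bound on the elasticity into a better threshold. The exponent $c$ is small unless $\theta$ is close to $1$, so the general thresholds stay in a usable range for large $m$ (Example 3).

Several ingredients come from convex geometry.

- The use of Perron–Frobenius theory on the Hessian of a volume is classical in proofs of the Alexandrov–Fenchel inequality; see [15].
- Lemma 5 is an argument of Nazarov [13].
- Lemma 7 starts from the tangent form of Ehrhard's inequality, which is also used in [9].
- The lower bound in Lemma 9 is a dilation inequality of Landau–Shepp type [11]. Ehrhard-type inequalities for Student laws were recently obtained in [3, 8]; our direct proof does not use them.

Concavity of Gaussian measure under nonlinear means of support functions is studied in [7], for symmetric bodies and power means of order between $0$ and $1$. Our sets have no symmetry, and our means lie outside that range.

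## 2 Transformed risks and a first-order criterion for convexity

This section reduces the problem to a property of the copula, and gives a sufficient condition for that property.

### 2.1 The joint risk in transformed coordinates

We first show how (H$_\theta$) is read from the data.

**Example 1** (Power tails). Let each $h_i$ be positive and $\alpha$-concave with $\alpha<0$, which means that $h_i^\alpha$ is convex. If $\mathbb P[\xi_i>s]=s^{-\kappa}$ for $s\ge1$, with $\kappa>|\alpha|$, then (H$_\theta$) holds with $\theta=|\alpha|/\kappa$. In this case $c=\alpha^2/(4\kappa(\kappa-|\alpha|))$.

More generally, let $\xi_i$ have survival function $\bar F_i$ and a density $f_i$ with $-sf_i'(s)/f_i(s)\to\kappa+1$ as $s\to\infty$. Take $\theta\in(|\alpha|/\kappa,1)$. The derivative of $\bar F_i(s)^\theta$ with respect to $s^\alpha$ is a positive multiple of $s^{1+|\alpha|}f_i\bar F_i^{\theta-1}$. Since $sf_i/\bar F_i\to\kappa$, the logarithmic derivative of this expression is $(|\alpha|-\theta\kappa+o(1))/s$, which is negative on some half-line $[b_i,\infty)$ with $b_i>0$. There $\bar F_i^\theta$ is a convex increasing function of $s^\alpha$. So (H$_\theta$) holds on $\{x:h(x)\ge b\}$ whenever $1-p<\min_i\bar F_i(b_i)$. ∎

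Define the continuous, componentwise nondecreasing function
$$
V_\theta(y):=1-\mathcal C\big(1-y_1^{1/\theta},\dots,1-y_m^{1/\theta}\big),\qquad y\in[0,1]^m.
$$

**Definition 1** (Admissible copulæ). The copula $\mathcal C$ is *$\theta$-admissible above $p$* if the set $\{V_\theta\le1-p\}$ is convex and $V_\theta$ is convex on it.

This property passes from $p$ to every larger level.

**Lemma 2.** *If $\mathcal C$ is $\theta$-admissible above $p$ and (H$_\theta$) holds, then $M(p)$ is convex and $\varphi$ is concave on $M(p)$.*

*Proof.* Put $y(x)=(r_i(x)^\theta)_i$, so that $1-\varphi(x)=V_\theta(y(x))$. Let $x,x'\in M(p)$ and $x_\lambda=\lambda x+(1-\lambda)x'$ with $\lambda\in[0,1]$. By (H$_\theta$), monotonicity and admissibility,
$$
V_\theta(y(x_\lambda))\le V_\theta\big(\lambda y(x)+(1-\lambda)y(x')\big)\le\lambda V_\theta(y(x))+(1-\lambda)V_\theta(y(x'))\le1-p.\qquad∎
$$

We will control Hessians only on a sublevel set, which is not known beforehand to be convex. Monotonicity removes this difficulty.

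**Lemma 3** (From local to global convexity).

*(a) Let $V$ be $C^2$ and componentwise nondecreasing on $(0,b)^m$, where $0<b\le\infty$. If its Hessian is positive semidefinite on $\{V<\varepsilon\}$, then this set is convex and $V$ is convex on it.*

*(b) Let $\mathcal C$ have a positive density on $(0,1)^m$. If $\Omega:=\{y\in(0,1)^m:V_\theta(y)<1-p\}$ is convex and $V_\theta$ is convex on it, then $\mathcal C$ is $\theta$-admissible above $p$.*

*Proof.* (a) Take $y,y'$ with $\beta:=\max\{V(y),V(y')\}<\varepsilon$, and let $y^0$ be their componentwise minimum. For $s\in[0,1]$, let $\Sigma_s$ be the segment joining $y^0+s(y-y^0)$ to $y^0+s(y'-y^0)$. At both endpoints of $\Sigma_s$ we have $V\le\beta$.

The function $n(s):=\max_{\Sigma_s}V$ is continuous and $n(0)\le\beta$. If $n(s)<\varepsilon$, then $V$ is convex along $\Sigma_s$, so $n(s)\le\beta$. Thus $n$ takes no value in $(\beta,\varepsilon)$. It follows that $n(1)\le\beta$ and that $V$ is convex along $\Sigma_1=[y,y']$.

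(b) By continuity, it suffices to show that $\Omega$ is dense in $\{V_\theta\le1-p\}$. Let $y$ be in the latter set and $0<s<1$. Then $V_\theta(sy)<1-p$: this is clear if $y=0$, and follows from positivity of the density otherwise. Slightly increasing the zero coordinates of $sy$ gives a point of $\Omega$. ∎

### 2.2 A criterion based on first derivatives

Let $F$ be a $C^2$ distribution function on $\mathbb R^m$ with $\partial_{ij}F>0$ for $i\ne j$. Let $I=(t_0,\infty)$ with $t_0\ge-\infty$, and let $w:I\to(0,b)$ be a $C^2$ bijection with $w'<0$. For $t\in I^m$ and $y=(w(t_i))_i$, put
$$
V(y):=1-F(t),\qquad P_i(t):=\frac{\partial_iF(t)}{|w'(t_i)|},\qquad \Lambda(t):=\sum_{i=1}^m w(t_i)P_i(t)-\big(1-F(t)\big). \tag{2}
$$
The chain rule gives $\partial_iV(y)=P_i(t)$. Hence $\Lambda(t)=\langle y,\nabla V(y)\rangle-V(y)$.

**Theorem 4** (First-order criterion). *Let $0<q\le p<1$ be such that $\{F\ge q\}\subset I^m$. Assume that*

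1. *each $P_i$ is quasi-concave on $I^m$;*
2. *$\Lambda(t)\le\Lambda(t')$ whenever $F(t)>p$ and $F(t')=q$.*

*Then $\{V<1-p\}$ is convex and $V$ is convex on it.*

*Proof.* By Lemma 3(a), it suffices to show that $\nabla^2V(y)$ is positive semidefinite when $F(t)>p$. Suppose that its smallest eigenvalue $\lambda$ is negative at such a point. For $i\neq j$,
$$
\partial_{ij}V(y)=-\frac{\partial_{ij}F(t)}{w'(t_i)w'(t_j)}<0.
$$
Perron's theorem, applied to a large multiple of the identity minus $\nabla^2V(y)$, gives an eigenvector $v$ for $\lambda$ with all entries positive.

Put $d_i=v_i/w'(t_i)<0$ and $t(s)=t+sd$. The function $s\mapsto F(t(s))$ is continuous, nonincreasing and tends to $0$. So $F(t(s_1))=q$ for some $s_1>0$, and $t(s)\in I^m$ for $s\in[0,s_1]$.

The functions $\pi_i(s):=P_i(t(s))$ are $C^1$ and quasi-concave on $[0,s_1]$, and
$$
\pi_i'(0)=\sum_j\partial_{ij}V(y)\,w'(t_j)d_j=\lambda v_i<0.
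$$
We claim that each $\pi_i$ is nonincreasing. First, $\pi_i(s)<\pi_i(0)$ for all $s>0$, since otherwise quasi-concavity would give $\pi_i\ge\pi_i(0)$ on $[0,s]$. Next, for $0<s<s'$ we have $\pi_i(s)\ge\min\{\pi_i(0),\pi_i(s')\}$, and this minimum must therefore be $\pi_i(s')$. The claim follows.

Finally, since $w'(t_i)P_i=-\partial_iF$, differentiating (2) gives
$$
\frac{d}{ds}\Lambda(t(s))=\sum_i w(t_i(s))\,\pi_i'(s).
$$
This is nonpositive on $[0,s_1]$ and negative at $0$. Thus $\Lambda(t(s_1))<\Lambda(t)$, which contradicts assumption 2. ∎

### 2.3 Classical facts

We will use the following three results. Here $\gamma$ is the standard Gaussian measure.

- **Prékopa [14].** Marginals of log-concave functions are log-concave. In particular, Gaussian distribution functions and convolutions of log-concave densities are log-concave.
- **Borell [1], Brascamp–Lieb [2].** Let $g\ge0$ on $\mathbb R^n\times\mathbb R^k$ be integrable in its second argument, and let $a>k$. If $g^{-1/a}$ is convex, with the value $+\infty$ allowed, then $\big(\int g(\cdot,y)\,dy\big)^{-1/(a-k)}$ is convex.
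- **Ehrhard [4].** For convex sets $K,L$ with measures in $(0,1)$ and $\lambda\in[0,1]$,
$$\Phi^{-1}\big(\gamma(\lambda K+(1-\lambda)L)\big)\ge\lambda\Phi^{-1}(\gamma(K))+(1-\lambda)\Phi^{-1}(\gamma(L)).$$

We write $\bar\Phi=1-\Phi$, and denote the Mills ratio by
$$
\ell(t):=\frac{\bar\Phi(t)}{\Phi'(t)}=\int_0^\infty e^{-ts-s^2/2}\,ds.
$$
It is decreasing. For $t>0$, the function $t\ell(t)=\int_0^\infty e^{-s-s^2/(2t^2)}ds$ is increasing, and we have the standard bounds
$$
t\le 1/\ell(t)\le t+1/t. \tag{3}
$$

## 3 Convexity thresholds for two families of copulæ

In this section $R$ is a positive definite $m\times m$ correlation matrix. We let $Y\sim N(0,R)$, write $\Phi^R$ for its distribution function, and put $\mathbf 1=(1,\dots,1)$.

### 3.1 Gaussian copulæ

The Gaussian copula is defined by $\mathcal C^R(u)=\Phi^R(t)$, where $u_i=\Phi(t_i)$. Its elasticity (1) is
$$
e(u)=\frac{\sum_i\ell(t_i)\,\partial_i\Phi^R(t)}{1-\Phi^R(t)}. \tag{4}
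$$
Choose unit vectors $n_1,\dots,n_m\in\mathbb R^m$ with Gram matrix $R$. Then $\Phi^R(t)=\gamma(K_t)$, where
$$K_t:=\{\zeta\in\mathbb R^m:\langle n_i,\zeta\rangle\le t_i\text{ for all }i\}.$$

**Lemma 5** (After Nazarov [13]). *The elasticity of $\mathcal C^R$ is at most $1$.*

*Proof.* Let $N_i$ be the set of points $\zeta+sn_i$, where $s>0$ and $\zeta$ is in the relative interior of the $i$-th facet of $K_t$. Such a point lies outside $K_t$, and its nearest point in $K_t$ is $\zeta$. So the $N_i$ are disjoint subsets of the complement of $K_t$. Splitting $\gamma$ along $n_i$ and $n_i^\perp$ gives
$$
\gamma(N_i)=\bar\Phi(t_i)\,\mathbb P[Y_j\le t_j\ \forall j\ne i\mid Y_i=t_i]=\ell(t_i)\,\partial_i\Phi^R(t).
$$
Summing over $i$ and using (4) gives the result. ∎

We can now show that the elasticity governs convexity, for each Gaussian copula separately.

**Theorem 6** (Elasticity and admissibility). *Let $\theta,q\in(0,1)$.*

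*(a) If $\mathcal C^R$ is $\theta$-admissible above $q$, then $e\ge\theta$ on $\{u\in(0,1)^m:\mathcal C^R(u)\ge q\}$.*

*(b) If $e\ge\eta>\theta$ on $\{u\in(0,1)^m:\mathcal C^R(u)=q\}$, then $\mathcal C^R$ is $\theta$-admissible above*
$$
p=1-(1-q)\,\frac{\eta-\theta}{1-\theta}.
$$

*Proof.* Use (2) with $F=\Phi^R$, $I=\mathbb R$ and $w=\bar\Phi^\theta$. Then $V=V_\theta$ and $w/|w'|=\ell/\theta$. By (4),
$$
\theta\Lambda=(e-\theta)(1-\Phi^R). \tag{5}
$$

(a) Convexity along the segment $[0,y]$ gives $0=V_\theta(0)\ge V_\theta(y)-\langle y,\nabla V_\theta(y)\rangle$. So $\Lambda\ge0$, and (5) gives $e\ge\theta$.

(b) Lemma 5 gives $\eta\le1$, so $q\le p$. We check the two assumptions of Theorem 4. First,
$$
P_i(t)=\frac1\theta\,\bar\Phi(t_i)^{1-\theta}\;\mathbb P\big[Y_j-R_{ij}Y_i\le t_j-R_{ij}t_i\ \ \forall j\ne i\big].
$$
Both factors are log-concave in $t$ by Prékopa's theorem, so $P_i$ is quasi-concave. Second, if $\Phi^R(t)>p$ and $\Phi^R(t')=q$, then (5) and Lemma 5 give
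$$
\theta\Lambda(t)\le(1-\theta)(1-p)=(\eta-\theta)(1-q)\le\theta\Lambda(t').
$$
Theorem 4 and Lemma 3(b) complete the proof. ∎

It remains to bound the elasticity from below. This is the only step in which the dimension enters. Let $\mu$ be any number such that
$$
\mathbb P\big[\max_iY_i\le\mu\big]\ge\tfrac12. \tag{6}
$$
Then $\mu\ge0$. For $z>0$, define
$$
\eta(z):=\max\left\{\frac{2z}{z+\sqrt{z^2+2\log m}},\ \frac{z}{z+\mu}\right\}. \tag{7}
$$

**Lemma 7** (Lower bound on the elasticity). *Let $U:=\Phi^{-1}\circ\Phi^R$. Then $\sum_i\partial_iU\ge1$ on $\mathbb R^m$. Moreover, if $u\in(0,1)^m$ and $\mathcal C^R(u)=\Phi(z)$ with $z>0$, then $e(u)\ge\eta(z)$.*

*Proof.* Since $\lambda K_t+(1-\lambda)K_{t'}\subset K_{\lambda t+(1-\lambda)t'}$, Ehrhard's inequality shows that $U$ is concave. Fix $t\in\mathbb R^m$ and put
$$
z=U(t),\qquad\sigma=\sum_i\partial_iU(t),\qquad\beta=\sum_it_i\,\partial_iU(t),\qquad N=\log m.
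$$
Concavity gives, for every $T\in\mathbb R$,
$$
\beta\le z+\sigma T-U(T\mathbf 1). \tag{8}
$$
Take $T=\sqrt{v^2+2N}$ with $v\ge0$. By the union bound,
$$
1-\Phi^R(T\mathbf 1)\le m\bar\Phi(T)=\Phi'(v)\ell(T)\le\bar\Phi(v).
$$
So $U(T\mathbf 1)\ge v$, and (8) gives $\beta\le z+\sigma\sqrt{v^2+2N}-v$. Letting $v\to\infty$ shows that $\sigma\ge1$. Taking the infimum over $v\ge0$ then yields
$$
\beta\le z+\sqrt{2N(\sigma^2-1)}. \tag{9}
$$

Now let $z>0$ and $u_i=\Phi(t_i)$. Since $\Phi(t_i)\ge\Phi^R(t)$, we have $t_i\ge z$, and hence $\ell(t_i)/\ell(z)\ge z/t_i$. By (4) and the Cauchy–Schwarz inequality,
$$
e(u)=\sum_i\frac{\ell(t_i)}{\ell(z)}\,\partial_iU(t)\ \ge\ z\sum_i\frac{\partial_iU(t)}{t_i}\ \ge\ \frac{z\sigma^2}{\beta}. \tag{10}
$$
Write $1/\sigma=\cos\omega$ with $\omega\in[0,\pi/2)$. Then (9) gives
$$
\frac{\beta}{\sigma^2}\le z\cos^2\omega+\sqrt{2N}\sin\omega\cos\omega
=\frac{z+z\cos2\omega+\sqrt{2N}\sin2\omega}{2}\le\frac{z+\sqrt{z^2+2N}}2.
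$$
Also, (8) with $T=\mu$ gives $\beta\le z+\sigma\mu$, so $\beta/\sigma^2\le z+\mu$. Inserting these two bounds in (10) proves the lemma. ∎

**Theorem 8** (Eventual convexity under Gaussian copulæ). *Let $\xi$ have copula $\mathcal C^R$, with $m\ge2$, and assume (H$_\theta$). Let $z>0$ satisfy $\eta(z)>\theta$. If*
$$
p\ \ge\ 1-\bar\Phi(z)\,\frac{\eta(z)-\theta}{1-\theta}, \tag{11}
$$
*then $M(p)$ is convex and $\varphi$ is concave on it. In particular, there is $A=A(\theta)>0$ such that this conclusion holds whenever*
$$
1-p\le\frac{A}{m^{c}(\log m)^{3/2}}\qquad\text{or}\qquad 1-p\le\frac{A}{(1+\mu)^{3}}\exp\Big(-\frac{\theta^2\mu^2}{2(1-\theta)^2}\Big).
$$

*Proof.* The first statement follows from Lemma 7, Theorem 6(b) with $q=\Phi(z)$, and Lemma 2.

For the second statement, $\gtrsim$ denotes an inequality up to a positive factor that depends only on $\theta$. We have $\bar\Phi(z)\gtrsim e^{-z^2/2}/(1+z)$ for $z\ge0$.

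With $N=\log m$, the first term in (7) equals $j(z/\sqrt{2N})$, where
$$
j(s)=1-\big(\sqrt{1+s^2}-s\big)^2.
$$
We have $j'>0$. Also $j(\sqrt c)=\theta$, because $\sqrt{1+c}-\sqrt c=\sqrt{1-\theta}$. Choose $z^2=2cN+2$. Since $N\ge\log2$,
$$
\eta(z)-\theta\ge j\big(\sqrt{c+1/N}\big)-j(\sqrt c)\gtrsim N^{-1},\qquad\bar\Phi(z)\gtrsim m^{-c}N^{-1/2}.
$$
So the first condition implies (11) when $A$ is small enough.

For the other condition, choose $z=\frac{\theta\mu}{1-\theta}+\frac1{1+\mu}$. Then
$$
\eta(z)-\theta\ge\frac{1-\theta}{(1+\mu)(z+\mu)}\gtrsim\frac1{(1+\mu)^2},\qquad
\bar\Phi(z)\gtrsim\frac1{1+\mu}\exp\Big(-\frac{\theta^2\mu^2}{2(1-\theta)^2}\Big).\qquad∎
$$

**Remark 1** (Refining a time grid). Suppose that the $Y_i$ are samples of a continuous, centered, unit-variance Gaussian process on a compact interval. The median of its supremum satisfies (6) for every grid. Theorem 8 then gives one threshold for all grids, however fine.

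### 3.2 Student copulæ

Let $\nu>0$, and let $S>0$ be independent of $Y$ with $\nu S^2\sim\chi^2_\nu$. The Student copula $\mathcal C^R_\nu$ is the copula of $Y/S$. The distribution function of this vector is
$$
F(t)=\mathbb E\,\Phi^R(St).
$$
It is $C^2$, with $\partial_{ij}F>0$ for $i\neq j$. We denote the univariate Student distribution function, survival function and density by $T_\nu$, $\bar T_\nu$ and $f_\nu$. Recall that $f_\nu'(s)/f_\nu(s)=-(\nu+1)s/(\nu+s^2)$.

The next lemma replaces Lemmas 5 and 7. Neither of its bounds involves $m$.

**Lemma 9** (Dilation bounds). *If $F(t)=T_\nu(z)$ with $z>0$, then*
$$
zf_\nu(z)\le\langle t,\nabla F(t)\rangle\le\nu\bar T_\nu(z).
$$

*Proof.* The density of $S$ is $k_\nu s^{\nu-1}e^{-\nu s^2/2}$ for a constant $k_\nu$. For $a>0$, a change of variable gives
$$
1-F(at)=k_\nu a^{-\nu}\int_0^\infty\big(1-\Phi^R(st)\big)s^{\nu-1}e^{-\nu s^2/(2a^2)}\,ds.
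$$
Differentiating at $a=1$, we obtain
$$
\langle t,\nabla F(t)\rangle=\nu\,\mathbb E\big[(1-\Phi^R(St))(1-S^2)\big]. \tag{12}
$$
The upper bound follows because $1-S^2\le1$.

For the lower bound, let $\delta(s)=\Phi^R(st)-\Phi(sz)$. Then $\mathbb E\,\delta(S)=0$, so $\delta(s_0)=0$ for some $s_0>0$. We have $t_i\ge z$ for all $i$, and so Lemma 7 gives
$$
\frac d{ds}U(st)=\sum_it_i\,\partial_iU(st)\ge z.
$$
Thus $U(st)-sz$ is nondecreasing, and $\delta(s)(s^2-s_0^2)\ge0$ for all $s>0$. Subtracting from (12) its one-dimensional version gives
$$
\langle t,\nabla F(t)\rangle-zf_\nu(z)=\nu\,\mathbb E\big[\delta(S)(S^2-1)\big]=\nu\,\mathbb E\big[\delta(S)(S^2-s_0^2)\big]\ge0.\qquad∎
$$

**Theorem 10** (A dimension-free threshold for Student copulæ). *Put*
$$
z_*:=\sqrt{\frac{1+\theta\nu}{1-\theta}},\qquad p^*:=1-\int_{z_*}^\infty\frac{s^2-z_*^2}{s^2+\nu}\,f_\nu(s)\,ds\ <1.
$$
*For every $m$ and $R$, the copula $\mathcal C_\nu^R$ is $\theta$-admissible above $p^*$. Consequently, if $\xi$ has this copula, $p\ge p^*$ and (H$_\theta$) holds, then $M(p)$ is convex and $\varphi$ is concave on it.*

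*Proof.* We apply Theorem 4 at level $p^*$, with $I=(0,\infty)$, $w(s)=s^{-\theta\nu}$ and $q=T_\nu(z_*)$. We have $\frac12<q\le p^*$, and therefore $\{F\ge q\}\subset I^m$.

*First step: assumption 1.* The density of $Y/S$ is proportional to $(\nu+t^{\mathsf T}R^{-1}t)^{-(\nu+m)/2}$, so its power $-1/(\nu+m)$ is convex. To obtain $\partial_iF(t)$, one sets the $i$-th argument of this density to $t_i$ and integrates over the other arguments $\zeta_j$, subject to $\zeta_j\le t_j$. These constraints define a convex set of pairs $(t,\zeta)$. By the Borell–Brascamp–Lieb theorem, $(\partial_iF)^{-1/(\nu+1)}$ is convex.

Now $\theta\nu P_i(t)=t_i^{1+\theta\nu}\partial_iF(t)$. For $a>0$, the inequality $\theta\nu P_i(t)\ge a$ reads
$$
a^{1/(\nu+1)}\,\big(\partial_iF(t)\big)^{-1/(\nu+1)}\le t_i^{(1+\theta\nu)/(1+\nu)}.
$$
The left side is convex and the right side is concave. So $P_i$ is quasi-concave.

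*Second step: assumption 2.* Here $\theta\Lambda(t)=\nu^{-1}\langle t,\nabla F(t)\rangle-\theta(1-F(t))$. If $F(t)>p^*$ and $F(t')=q$, Lemma 9 gives
$$
\theta\Lambda(t)\le(1-\theta)(1-p^*),\qquad\theta\Lambda(t')\ge D(z_*),
$$
where $D(s):=sf_\nu(s)/\nu-\theta\bar T_\nu(s)$. The function $D$ vanishes at infinity, and
$$
D'(s)=-(1-\theta)\,\frac{s^2-z_*^2}{s^2+\nu}\,f_\nu(s).
$$
Hence $D(z_*)=(1-\theta)(1-p^*)$, and assumption 2 holds. By Theorem 4, the set $\{V<1-p^*\}$ is convex and $V$ is convex on it.

*Last step: return to $V_\theta$.* Define the increasing function $g$ on $(0,2^{-\theta})$ by $g(\bar T_\nu(s)^\theta)=s^{-\theta\nu}$ for $s>0$. We claim that $g$ is convex.

The identity $\frac d{ds}\big[(s+\nu/s)f_\nu\big]=-\nu(1+s^{-2})f_\nu$, integrated over $(s,\infty)$, gives $f_\nu/\bar T_\nu\ge\nu s/(\nu+s^2)$. The value of $g'$ at $\bar T_\nu(s)^\theta$ is $\nu s^{-1-\theta\nu}\bar T_\nu^{1-\theta}/f_\nu$. Its logarithmic derivative in $s$ is
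$$
-\frac{1+\theta\nu}s-(1-\theta)\frac{f_\nu}{\bar T_\nu}+\frac{(\nu+1)s}{\nu+s^2}\ \le\ (1+\theta\nu)\Big(\frac s{\nu+s^2}-\frac1s\Big)<0.
$$
Since $\bar T_\nu^\theta$ is decreasing, $g'$ is increasing, as claimed.

On $(0,2^{-\theta})^m$ we have $V_\theta(y)=V(g(y_1),\dots,g(y_m))$. This cube contains $\Omega=\{y\in(0,1)^m:V_\theta(y)<1-p^*\}$, because $y_i^{1/\theta}\le V_\theta(y)$. As $V$ is nondecreasing and $g$ is convex, the argument of Lemma 2 shows that $\Omega$ is convex and that $V_\theta$ is convex on it. Lemmas 3(b) and 2 complete the proof. ∎

## 4 Sharpness and examples

Section 4.1 shows that both rates in Theorem 8 are attained by a model with two decision variables. Section 4.2 treats the limiting case $\theta=1$ and gives numerical values.

### 4.1 Example with two equicorrelated blocks

Fix an integer $k\ge1$ and $\tau\in(0,1)$. Let $R$ be block diagonal, with two $k\times k$ blocks whose off-diagonal entries all equal $\tau^2$. Let $\xi$ have copula $\mathcal C^R$ and Pareto marginals, $\mathbb P[\xi_i>s]=s^{-1/\theta}$ for $s\ge1$. On $X=(0,1)^2$, consider
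$$
\varphi(x)=\mathbb P\big[x_1\xi_i\le1\text{ for }i\le k,\quad x_2\xi_i\le1\text{ for }i>k\big]. \tag{13}
$$
Each $r_i^\theta$ equals $x_1$ or $x_2$, so (H$_\theta$) holds at every level.

Let $Z_0,\dots,Z_k$ be independent standard normal variables, and let $\mu_k$ be the median of $\max_{1\le i\le k}Z_i$. Put
$$
W=\sqrt{1-\tau^2}\,\max_{1\le i\le k}Z_i,\qquad H(t)=\mathbb P[\tau Z_0+W\le t].
$$
Then $H$ is the distribution function of the maximum of one Gaussian block.

**Proposition 11.** *Let $p\in[\frac34,1)$ and $z=\Phi^{-1}(\sqrt p)$. If*
$$
\theta\tau\sqrt{1-\tau^2}\;\mu_k\ \ge\ (1-\theta\tau^2)\,z+\frac3z, \tag{14}
$$
*then the set $M(p)$ of the model (13) is not convex.*

*Proof.* Note that $z>1$. Let $w=\bar\Phi^\theta$ and $\psi=\log H\circ w^{-1}$. Then $\psi$ is strictly decreasing and $\log\varphi(x)=\psi(x_1)+\psi(x_2)$. Let $t$ solve $H(t)=\sqrt p$, and put $x_0=w(t)$.

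It suffices to prove that $\psi''(x_0)>0$. Indeed, this gives $\varphi(x_0\pm\delta,x_0\mp\delta)>p$ for some small $\delta>0$. For small $\delta'>0$, these two points remain in $M(p)$ after adding $(\delta',\delta')$. Their midpoint is then $(x_0+\delta',x_0+\delta')$, which is not in $M(p)$.

By the chain rule, $\psi''(x_0)>0$ is equivalent to
$$
-\frac{H''(t)}{H'(t)}+\frac{H'(t)}{H(t)}\ <\ -\frac{w''(t)}{w'(t)}=t-\frac{1-\theta}{\ell(t)}. \tag{15}
$$

*The left side of (15).* The density $k\Phi^{k-1}\Phi'$ is log-concave, so $H'$ is log-concave by Prékopa's theorem. Bounding $\log H'$ by its tangent at $t$ and integrating over $(t,\infty)$ gives $-H''/H'\le H'/(1-H)$ at $t$. (This is trivial when $H''(t)\ge0$.) The function $\Phi'\circ\Phi^{-1}$ is concave, so Jensen's inequality gives
$$
H'(t)=\frac1\tau\,\mathbb E\,\Phi'\Big(\frac{t-W}\tau\Big)\le\frac1\tau\,\Phi'\big(\Phi^{-1}(H(t))\big)=\frac{\Phi'(z)}\tau.
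$$
By (3) and the bound $2z\Phi'(z)\le1$, the left side of (15) is at most
$$
\frac1\tau\Big(\frac1{\ell(z)}+\frac{\Phi'(z)}{\Phi(z)}\Big)\le\frac1\tau\Big(z+\frac2z\Big). \tag{16}
$$

*The right side of (15).* Let $b=\sqrt{1-\tau^2}\,\mu_k$ be the median of $W$. Then
$$\bar\Phi(z)=1-H(t)\ge\tfrac12\,\bar\Phi\big((t-b)/\tau\big).$$
Since $z>1$, we also have $\bar\Phi(z-1/z)\ge\bar\Phi(z)+\Phi'(z)/z\ge2\bar\Phi(z)$. Hence $t\ge b+\tau(z-1/z)$. Moreover $t\ge z$, because $H\le\Phi$. By (3), the right side of (15) is at least
$$
\theta t-\frac{1-\theta}t\ \ge\ \theta b+\theta\tau z-\frac1z.
$$
By (14), this is at least $\frac1\tau\big(z+\frac{3-\tau}z\big)$, which exceeds the bound (16). ∎

**Theorem 12** (Sharpness of the Gaussian thresholds). *There is $B=B(\theta)$ with the following properties.*

*(a) Let $m\ge2$ and $B\,m^{-c}(\log m)^{(c-1)/2}\le1-p\le\frac14$. There is a model with $m$ inequalities and a Gaussian copula for which (H$_\theta$) holds and $M(p)$ is not convex.*

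*(b) Let $\mu\ge0$ and $\exp\big(-\frac{\theta^2\mu^2}{2(1-\theta)^2}+B(1+\mu)\big)\le1-p\le\frac14$. There is a model with a Gaussian copula satisfying (6) for which (H$_\theta$) holds and $M(p)$ is not convex.*

*Proof.* Put $z=\Phi^{-1}(\sqrt p)>1$. Then $1-p\le2\bar\Phi(z)\le e^{-z^2/2}$.

(a) Increasing $B$ makes the range of $p$ empty for any given finite set of dimensions, so we may assume that $m$ is large. Use (13) with
$$
k=\lfloor m/2\rfloor,\qquad\tau^2=\frac1{2-\theta}.
$$
If $m$ is odd, add an independent bounded component whose inequality always holds.

For this $\tau$, condition (14) becomes $\sqrt c\,\mu_k\ge z+L/z$, where $L=\frac{3(2-\theta)}{2(1-\theta)}$. Since $z>1$, it holds whenever
$$
z\le z_1:=\sqrt{c\mu_k^2-2L-L^2}.
$$
From $\Phi(\mu_k)^k=\frac12$ and (3) we get $\mu_k^2=2\log k-\log\log k+O(1)$. Therefore
$$
2\bar\Phi(z_1)\le2\Phi'(z_1)/z_1=O\big(m^{-c}(\log m)^{(c-1)/2}\big).
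$$
For large $B$, the assumption gives $2\bar\Phi(z_1)\le1-p\le2\bar\Phi(z)$. So $z\le z_1$, and Proposition 11 applies.

(b) Let $z_2=(\theta\mu-4)/(1-\theta)$. For large $B$, the range of $p$ is empty unless $z_2>0$, and within that range $1-p>e^{-z_2^2/2}$. Thus $\mu>4$ and $z<z_2$, which gives
$$
\theta(\mu-1)>(1-\theta)z+3/z.
$$
For large $k$, define $\tau$ by $\sqrt{1-\tau^2}\,\mu_k=\mu-1$. As $k\to\infty$ we have $\tau\to1$, so (14) eventually holds.

Also $\max_{1\le i\le k}Z_i/\mu_k\to1$ in probability, so $W\to\mu-1$ in probability. Hence
$$\mathbb P[\max_iY_i\le\mu]=H(\mu)^2\to\Phi(1)^2>\tfrac12,$$
and (6) eventually holds too. ∎

### 4.2 The limiting case and numerical values

**Example 2** (Powers of $u$ do not suffice). Let $G$ be strictly monotonic and $C^2$ near $1$, with $G'(1)\ne0$. This includes $\log u$ and every nonzero power of $u$. Take the copula of Section 4.1 with $k=2$, and let $\mathcal C_2$ be the bivariate copula of one block. We have
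$$
\mathcal C_2(1-v,1-v)=1-2v+J(v),
$$
where $J(v)$ is the probability that both components exceed their $(1-v)$-quantile. The standard Gaussian joint tail estimate (see [12]) gives $J(v)=v^{2/(1+\tau^2)+o(1)}$ as $v\to0$. The exponent lies strictly between $1$ and $2$.

Put $s=|G(1)-G(1-v)|$, so that $v=as+O(s^2)$ with $a>0$. Then
$$
\psi(s):=\log\mathcal C_2(1-v,1-v)=-2as+J(v)+O(s^2).
$$
Thus $\psi$ lies strictly above its tangent at $0$ for small $s>0$. So $\psi''>0$ at points arbitrarily close to $0$. As in the proof of Proposition 11, $\psi(s_1)+\psi(s_2)$ has non-convex superlevel sets at levels arbitrarily close to $0$.

This four-dimensional Gaussian copula is therefore not concave-$G^{-1}$ on any neighbourhood of $\mathbf 1$. In the terminology of [16], it is not $(-\infty)$-$\gamma$-concave for any real exponent $\gamma$. The choice $G(u)=u$ shows that Theorem 8 has no counterpart for $\theta=1$. ∎

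**Example 3** (Numerical thresholds). Consider the inequalities $x_i\xi_i\le1$ on $X=(0,1)^m$, with Pareto marginals of index $2$. Here $\theta=\frac12$ and $c=\frac18$. Formula (11), with the first term of (7), and Theorem 10 give the following levels. They are valid for every positive definite correlation matrix.

| Copula | $m$ | Parameter | $M(p)$ is convex for |
|---|---|---|---|
| Gaussian | $10^2$ | $z=1.5$ | $p\ge0.985$ |
| Gaussian | $10^3$ | $z=1.8$ | $p\ge0.993$ |
| Gaussian | $10^6$ | $z=2.25$ | $p\ge0.9985$ |
| Student, $\nu=4$ | any | $z_*=\sqrt6$ | $p\ge0.989$ |

By Theorem 12, no level below $1$ works for Gaussian copulæ in all dimensions. ∎

## Concluding Remarks

Under one and the same assumption on the individual inequalities, three standard families of copulæ behave differently. Archimedean copulæ need no further restriction on the level. Student copulæ admit a threshold that is independent of the dimension. For Gaussian copulæ, the risk must in the worst case decrease as a power of the dimension, and we have determined that power.

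Two refinements are not settled here. The bounds in terms of $m$ in Theorems 8 and 12 differ by a factor of order $(\log m)^{1+c/2}$, so the exact logarithmic correction remains unknown. We also do not claim that the level $p^*$ of Theorem 10 is the smallest possible one.

## References

[1] C. Borell, *Convex set functions in d-space*, Period. Math. Hungar., 6 (1975), pp. 111–136.

[2] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976), pp. 366–389.

[3] T. Byczkowski, J. Małecki, and T. Żak, *Ehrhard-type inequalities for radial measures*, arXiv:2611.27935, 2026.

[4] A. Ehrhard, *Symétrisation dans l'espace de Gauss*, Math. Scand., 53 (1983), pp. 281–301.

[5] R. Henrion and C. Strugarek, *Convexity of chance constraints with independent random variables*, Comput. Optim. Appl., 41 (2008), pp. 263–276.

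[6] R. Henrion and C. Strugarek, *Convexity of chance constraints with dependent random variables: the use of copulae*, in Stochastic Optimization Methods in Finance and Energy, Springer, 2011, pp. 427–439.

[7] J. Hosle, A. V. Kolesnikov, and G. V. Livshyts, *On the $L_p$-Brunn–Minkowski and dimensional Brunn–Minkowski conjectures for log-concave measures*, arXiv:2003.05282, 2020.

[8] Y. Huang, S. Tang, and S. Wang, *From Cauchy to Gaussian: sharp lower deviations and Ehrhard-type inequality*, arXiv:2610.14880, 2026.

[9] Y. Huang, D. Xi, and Y. Zhao, *The Minkowski problem in the Gaussian probability space*, arXiv:2010.00395, 2020.

[10] Y. Laguel, W. van Ackooij, J. Malick, and G. Matiussi Ramalho, *On the convexity of level-sets of probability functions*, arXiv:2102.04052, 2021.

[11] H. J. Landau and L. A. Shepp, *On the supremum of a Gaussian process*, Sankhyā Ser. A, 32 (1970), pp. 369–378.

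[12] A. W. Ledford and J. A. Tawn, *Statistics for near independence in multivariate extreme values*, Biometrika, 83 (1996), pp. 169–187.

[13] F. Nazarov, *On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer, 2003, pp. 169–187.

[14] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973), pp. 335–343.

[15] Y. Shenfeld and R. van Handel, *Mixed volumes and the Bochner method*, Proc. Amer. Math. Soc., 147 (2019), pp. 5385–5402.

[16] W. van Ackooij, *Eventual convexity of chance constrained feasible sets*, Optimization, 64 (2015), pp. 1263–1284.

[17] W. van Ackooij and W. de Oliveira, *Convexity and optimization with copulæ structured probabilistic constraints*, Optimization, 65 (2016), pp. 1349–1376.

[18] W. van Ackooij and J. Malick, *Eventual convexity of probability constraints with elliptical distributions*, Math. Program., 175 (2019), pp. 1–27.

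[19] H. Zhang and A. Lisser, *Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables*, arXiv:2609.15403, 2026.
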